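# Safe Cooperative Reinforcement Learning without Trust: The Optimal Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cooperating reinforcement learning agents pool their data on the premise that their environments are alike. If the premise is false, other agents' data can certify an unsafe decision. We determine the value of cooperation when safety must hold whether or not the premise is true. Suppose $M$ agents each play $K$ episodes of a linear MDP with dimension $d$, horizon $H$ and safety margin $\Delta$, and at most $B$ agents may ever violate their constraints. For large $K$, and $B$ up to a constant fraction of $M$, the minimax regret on identical environments is
$$\tilde\Theta\left(\frac{H^2}{\Delta}\left(d\sqrt{MK}+M\sqrt{dK\min\Big\{\omega,\frac{\sqrt{MdH}}{B+1}\Big\}}\right)\right).$$
Here $\omega=1$ if the constraint is imposed at visited states, and $\omega=\sqrt d$ if it is imposed at all states. When every agent must be safe, the speedup therefore stops at $d$ agents in the first case and at $\sqrt d$ agents in the second, even with unlimited communication. It grows again only when more than $\sqrt{MdH}/\omega$ agents may be put at risk. Our algorithm attains these rates by auditing a shared model against held-out data.

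**Keywords:** Safe reinforcement learning, Multi-agent, Heterogeneity, Minimax regret

## 1. Introduction

Cooperative multi-agent reinforcement learning (MARL) promises that $M$ agents learn as fast as one agent with $M$ times the experience. In linear Markov decision processes (MDPs), this appears as a total regret that scales with $\sqrt{MK}$ rather than $M\sqrt K$ (Dubey and Pentland, 2021; Min et al., 2023; Liang et al., 2026). Hsu and Pajic (2025) brought this scaling to instantaneous safety constraints with Scoop-LSVI, building on Amani et al. (2021).

Their formulation gives each agent its own cost function, but their confidence sets are built around one parameter common to all agents. Work on safe multi-agent bandits similarly assumes a common constraint (Amani and Thrampoulidis, 2021), assumes a known relation between tasks (Lin and Moothedath, 2024), or constrains only the network average (Afsharrad et al., 2025). Yet one worn robot or one atypical hospital is enough to invalidate a pooled safety certificate. We therefore ask: **How much can agents gain from cooperation if their safety may not depend on their being alike?**

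We answer this question up to logarithmic factors in all parameters. The optimal speedup, which is $M$ when similarity can be trusted, becomes the following.

| Constraint imposed at | Every agent safe | At most $B$ agents unsafe |
|---|---|---|
| Visited states | $\min\{M,d\}$ | $\min\{M,\ d+B\sqrt{d/(MH)}\}$ |
| All states | $\min\{M,\sqrt d\}$ | $\min\{M,\ \sqrt d+B\sqrt{d/(MH)}\}$ |

The two rows correspond to conditions (2.1) and (2.2) of Hsu and Pajic (2025), which turn out to have different prices. The limits apply even when the agents are in fact identical. In particular, no algorithm that is safe throughout their heterogeneous model can have $\sqrt{MK}$ regret for all $M$. Cooperation still helps, because checking a cost model takes fewer samples than learning it.

The closest earlier results are statistical. Honest confidence intervals cannot adapt to unknown regularity (Low, 1997), and Wang et al. (2021) and Meng and Li (2026) prove related limits on borrowing from heterogeneous sources. Confidence balls can adapt partially, through quadratic statistics (Li, 1989; Robins and van der Vaart, 2006). We use such statistics, together with the second-moment method for testing (Ingster and Suslina, 2003). We also borrow global optimism from Zanette et al. (2020), and mixing with a safe action from Pacchiano et al. (2021). Dwork et al. (2015) supply the observation that a holdout set can be reused for as long as it agrees with the analyst. Our contribution is the regret characterization above. It requires certificates that stay valid along a whole adaptive run, and lower bounds for algorithms that need not form confidence sets at all.

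**Notations** We write $[n]=\{1,\dots,n\}$, $\langle \mathbf x,\mathbf y\rangle_{\mathbf G}=\mathbf x^\top\mathbf G\mathbf y$ and $\|\mathbf x\|_{\mathbf G}^2=\langle \mathbf x,\mathbf x\rangle_{\mathbf G}$. The Frobenius norm is $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O,\tilde\Theta$ hide factors polylogarithmic in $d,H,M,K,1/\Delta$ and the inverse failure probability $1/p$.

## 2. Problem Formulation

A *team* consists of $M$ agents. Agent $m$ interacts with its own MDP $(\mathcal S,\mathcal A,H,\mathbb P_m,r_m,c_m)$. The sets $\mathcal S,\mathcal A$ are finite but arbitrarily large, and rewards and costs lie in $[0,1]$.

In episode $k\in[K]$, agent $m$ receives an initial state $s^k_{m,1}$ and chooses a randomized Markov policy $\pi^k_m$. The initial states are arbitrary but fixed in advance. At step $h$ the agent observes its reward, its next state and a noisy cost $z^k_{m,h}=c_{m,h}(s^k_{m,h},a^k_{m,h})+\epsilon^k_{m,h}$. Agents may communicate through a server between episodes.

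**Definition 2.1 (Linear MDP; Jin et al., 2020)** *There is a known map $\boldsymbol\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\boldsymbol\phi\|\le1$ such that*
$$\mathbb P_{m,h}(\cdot|s,a)=\langle\boldsymbol\phi(s,a),\boldsymbol\mu_{m,h}(\cdot)\rangle,\qquad r_{m,h}=\langle\boldsymbol\phi,\boldsymbol\theta_{m,h}\rangle,\qquad c_{m,h}=\langle\boldsymbol\phi,\boldsymbol\gamma_{m,h}\rangle .$$
*The vectors $\boldsymbol\theta_{m,h}$, $\boldsymbol\gamma_{m,h}$ and $\int f\,d\boldsymbol\mu_{m,h}$, for $|f|\le1$, have norm at most $\sqrt d$.*

A team is *$\zeta$-similar* if, at every $(h,s,a)$, any two agents' rewards, costs and transition laws (in total variation) differ by at most $\zeta$. It is *identical* if $\zeta=0$.

**Safety Constraint** A threshold $\vartheta$, a margin $\Delta\in(0,1/2]$ and baseline actions $a_0(s)$ are known, with $c_{m,h}(s,a_0(s))\le\vartheta-\Delta$ for all $m,h,s$. The constraint is
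$$\mathbb E_{a\sim\pi^k_{m,h}(s)}\,c_{m,h}(s,a)\le\vartheta. \tag{2.1}$$
Agent $m$ is *path-safe* if (2.1) holds for all $k,h$ at $s=s^k_{m,h}$. It is *policy-safe* if (2.1) holds for all $k,h,s$. We treat both notions together, setting $\omega=1$ for path safety and $\omega=\sqrt d$ for policy safety.

**Definition 2.2** *For an integer $B\ge0$, an algorithm is $(B,p)$-safe if on every team, similar or not, with probability at least $1-p$ at most $B$ agents are unsafe.*

**Value Functions and Optimal Policies** Let $V^\pi_{m,h}$ be the value function of $\pi$ in agent $m$'s MDP. The optimal safe value satisfies $V^*_{m,H+1}=0$ and
$$V^*_{m,h}(s)=\max\big\{\mathbb E_{a\sim\xi}[(r_{m,h}+\mathbb P_{m,h}V^*_{m,h+1})(s,a)]\ :\ \mathbb E_{a\sim\xi}\,c_{m,h}(s,a)\le\vartheta\big\},$$
where $\xi$ ranges over distributions on $\mathcal A$. We study
$$\mathrm{Regret}(K)=\mathbb E\sum_{m=1}^M\sum_{k=1}^K\big[V^*_{m,1}(s^k_{m,1})-V^{\pi^k_m}_{m,1}(s^k_{m,1})\big].$$
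The algorithm receives a claimed similarity level $\zeta$. It must be safe on every team, and its regret is evaluated on teams for which the claim is true.

## 3. Audit-Coop

Our algorithm, *Audit-Coop*, learns from shared data and checks the resulting safety certificates on held-out data. With $C$ sufficiently large, its parameters are
$$L=C\log\frac{dHMK}{p\Delta},\qquad \lambda=\frac1{dHM},\qquad \beta=C\big(\sqrt{dL}+\zeta\sqrt{MK}\big),$$
$$\nu=\frac{\sqrt{MdH}+MHK\zeta^2}{B+1},\qquad \rho^2=600L\Big(\min\{\omega,\nu\}+\frac dM\Big).$$

**Algorithm 1** Audit-Coop

1. At the start of each *epoch*, synchronize and compute (3.1) and (3.2). These quantities stay frozen during the epoch.
2. In each episode, each agent selects an optimistic model and plays the policy (3.3), subject to the audit in Section 3.2.
3. Give each sample an independent uniform label in $\{0,1,2\}$. Samples with label 0 are shared, and the others are held out.
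4. End the epoch after any episode in which (3.4) holds.
5. An agent whose audit fails *leaves*. It discards its data and runs this algorithm alone, with $M=1$, $\zeta=0$, the same $L$ and no audit.

### 3.1. Algorithm Interpretation

**Estimates** From all shared step-$h$ samples $(\boldsymbol\phi_i,r_i,z_i,s_i')$, define
$$\mathbf\Lambda_h=\lambda\mathbf I+\sum_i\boldsymbol\phi_i\boldsymbol\phi_i^\top,\qquad \hat{\boldsymbol\gamma}_h=\mathbf\Lambda_h^{-1}\sum_i\boldsymbol\phi_iz_i,\qquad \hat{\mathbf w}_h[V]=\mathbf\Lambda_h^{-1}\sum_i\boldsymbol\phi_i\big(r_i+V(s_i')\big). \tag{3.1}$$
For $j=1,2$, define $\mathbf\Lambda^j_{m,h}$ and $\hat{\boldsymbol\gamma}^j_{m,h}$ in the same way from agent $m$'s samples with label $j$. The confidence width $b_{m,h}$ is given by
$$\mathbf G_{m,h}^{-1}=\frac{\beta^2}{\rho^2}\mathbf\Lambda_h^{-1}+(\mathbf\Lambda^1_{m,h})^{-1}+(\mathbf\Lambda^2_{m,h})^{-1},\qquad b_{m,h}(s,a)=\rho_{m,h}\|\boldsymbol\phi(s,a)\|_{\mathbf G_{m,h}^{-1}}. \tag{3.2}$$
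If $\nu\ge\omega$, we set $\rho_{m,h}=\rho$. Otherwise we set
$$\rho_{m,h}=\rho+3\sqrt{L\,\mathrm{tr}(\mathbf F_h^{-1}\mathbf G_{m,h})},\qquad \mathbf F_h=\sum_m\mathbf G_{m,h}.$$
Note that $\mathbf G_{m,h}\preceq\mathbf\Lambda^j_{m,h}$ and $\mathbf G_{m,h}\preceq(\rho/\beta)^2\mathbf\Lambda_h$. Also, $\mathbf G_{m,h}$ is nondecreasing across epochs. The widths use held-out features but no held-out cost observations.

**Planning** Let $\mathcal W$ be the ball of radius $2H\sqrt d$. Let $\Gamma$ be the compact set of cost parameters that satisfy the norm, range and baseline conditions of Section 2. For $(\mathbf w,\boldsymbol\gamma)\in\mathcal W\times\Gamma$, let $Q_{\mathbf w}$ be $\langle\boldsymbol\phi,\mathbf w\rangle$ clipped to $[0,H]$, and let
$$V_{\mathbf w,\boldsymbol\gamma}(s)=\max\{\mathbb E_{a\sim\xi}Q_{\mathbf w}(s,a):\ \mathbb E_{a\sim\xi}\langle\boldsymbol\phi(s,a),\boldsymbol\gamma\rangle\le\vartheta\}.$$
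A *model* is a sequence $(\mathbf w_h,\boldsymbol\gamma_h)_{h\le H}$ in $\mathcal W\times\Gamma$, with values $V_h=V_{\mathbf w_h,\boldsymbol\gamma_h}$ and $V_{H+1}=0$. It is *plausible* if, for all $h$,
$$\|\boldsymbol\gamma_h-\hat{\boldsymbol\gamma}_h\|_{\mathbf\Lambda_h}\le\beta,\qquad \|\mathbf w_h-\hat{\mathbf w}_h[V_{h+1}]\|_{\mathbf\Lambda_h}\le H\beta .$$
Agent $m$ selects a plausible model that maximizes $V_1(s^k_{m,1})$. If there is none, it plays the baseline for that episode.

**Safe execution** At $(h,s)$, let $\xi$ attain the maximum defining $V_h(s)$. This is a linear program over the simplex with one extra constraint, so we can take $\xi$ supported on at most two actions. Put
$$U(s,a)=\min\{1,\ \langle\boldsymbol\phi(s,a),\hat{\boldsymbol\gamma}_h\rangle+3b_{m,h}(s,a)\},\qquad u=(\mathbb E_{a\sim\xi}U(s,a)-\vartheta)_+ .$$
The agent plays
$$\pi^k_{m,h}(s)=(1-\alpha)\xi+\alpha\,\delta_{a_0(s)},\qquad \alpha=\frac u{u+\Delta}. \tag{3.3}$$

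**Proposition 3.1** *If $c_{m,h}(s,\cdot)\le U(s,\cdot)$ on the support of $\xi$, then (3.3) satisfies (2.1) at $s$.*

*Proof.* The expected cost is at most $\vartheta+(1-\alpha)u-\alpha\Delta=\vartheta$. ∎

**Synchronization** Set $n=M$ for the matrix $\mathbf\Lambda=\mathbf\Lambda_h$, and $n=1$ for $\mathbf\Lambda=\mathbf\Lambda^j_{m,h}$. An epoch ends when, for one of these matrices, the samples that some single agent has collected for it during the epoch satisfy
$$\textstyle\sum_i\|\boldsymbol\phi_i\|^2_{\mathbf\Lambda^{-1}}>1/n. \tag{3.4}$$

### 3.2. Instantiation of the Audit

The parameters determine which one of three audits is used.

**Point audit** ($\nu\ge\omega$, path safety) At $(h,s)$, agent $m$ checks that
$$\langle\boldsymbol\phi(s,a),\hat{\boldsymbol\gamma}^1_{m,h}-\hat{\boldsymbol\gamma}_h\rangle\le2b_{m,h}(s,a)$$
for each $a$ in the support of $\xi$. Its policy plays $a_0(s)$ wherever the check fails. If this happens at a visited state, the agent leaves after the episode.

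**Ellipsoid audit** ($\nu\ge\omega$, policy safety) At the start of each epoch, agent $m$ checks for every $h$ that
$$\langle\hat{\boldsymbol\gamma}^1_{m,h}-\hat{\boldsymbol\gamma}_h,\ \hat{\boldsymbol\gamma}^2_{m,h}-\hat{\boldsymbol\gamma}_h\rangle_{\mathbf G_{m,h}}\le2\rho^2 .$$
If a check fails, it leaves immediately.

**Team audit** ($\nu<\omega$, either notion) At the start of each epoch, the server computes $\hat{\mathbf g}^j_h=\mathbf F_h^{-1}\sum_m\mathbf G_{m,h}\hat{\boldsymbol\gamma}^j_{m,h}$ and
$$T=\sum_{m,h}\langle\hat{\boldsymbol\gamma}^1_{m,h}-\hat{\mathbf g}^1_h,\ \hat{\boldsymbol\gamma}^2_{m,h}-\hat{\mathbf g}^2_h\rangle_{\mathbf G_{m,h}}.$$
Let primes denote the values in some epoch up to and including the current one. Agent $m$ is *flagged* if $\|\hat{\mathbf g}^1_h-\hat{\boldsymbol\gamma}'_h\|_{\mathbf G'_{m,h}}>2\rho'_{m,h}$ for some $h$ and some such epoch. The audit passes if $T\le(B+1)\rho^2/8$ and fewer than $(B+1)/2$ agents are flagged. Otherwise all agents leave immediately. Rechecking earlier epochs prevents a different group of $B$ agents from being endangered in each epoch.

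## 4. Theoretical Analysis

**Assumption 4.1 (Sub-Gaussian noise)** *Given the past, $\epsilon^k_{m,h}$ has a zero-mean 1-sub-Gaussian law that depends only on $(m,h,s^k_{m,h},a^k_{m,h})$. It is drawn independently of the next state.*

**Theorem 4.2 (Safety and regret of Audit-Coop)** *Let $p\in(0,1)$. Under Definition 2.1 and Assumption 4.1, Algorithm 1 is $(B,p)$-safe and synchronizes $\tilde O(dHM)$ times. On every $\zeta$-similar team,*
$$\mathrm{Regret}(K)=\tilde O\Big(\frac{H^2}\Delta\Big(d\sqrt{MK}+M\sqrt{dK\min\{\omega,\nu\}}+\zeta\sqrt d\,MK+dM\Big)\Big).$$

For the lower bound, write
$$\mathcal R=\frac{H^2}{\Delta}\left(d\sqrt{MK}+M\sqrt{dK\min\Big\{\omega,\frac{\sqrt{MdH}}{B+1}\Big\}}\right).$$

**Theorem 4.3 (Lower bound)** *Let $d\ge3$, $H\ge2$, $K\ge128d$, $B\le M/240$ and $p\le1/4000$. There are $\mathcal S,\mathcal A,\boldsymbol\phi,\vartheta,a_0$ such that, with standard Gaussian noise, every $(B,p)$-safe algorithm has*
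$$\mathrm{Regret}(K)\ge c\min\{MKH,\ \mathcal R\}$$
*on some identical team. This holds even if all data are shared after every episode.*

**Remark 4.4 (Optimal speedup)** Take $\zeta=0$ and $K\ge\max\{M,3d^2H^2/\Delta^2\}$. The two theorems then show that the minimax regret is $\tilde\Theta(\mathcal R)$. For one agent it is $\tilde\Theta(\mathcal R_1)$, where $\mathcal R_1=dH^2\sqrt K/\Delta$. Define the speedup as $(M\mathcal R_1/\mathcal R)^2$. This is the factor by which a lone agent must multiply its episodes to match the team's average regret per episode. Evaluating it gives the table in Section 1. For $B=0$, the upper bound is unchanged for all $\zeta\le\sqrt{\omega/K}$, so exact identity is not needed.

If identity can be trusted, we may drop the audit and take $\rho^2=600Ld/M$. Lemma 4.5 then gives safety, and the regret calculation in Section 4.1 gives speedup $M$. The second term of $\mathcal R$ is thus the price of not trusting.

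We say that an event holds *with high probability* (w.h.p.) if it fails with probability at most $(2dHMK)^{O(1)}e^{-L}$. For large $C$, all such failures below have total probability at most $p/(MKH)$.

**Lemma 4.5 (Shared estimates)** *Let $\mathbf w_{m,h}[V]=\boldsymbol\theta_{m,h}+\int V d\boldsymbol\mu_{m,h}$. On a $\zeta$-similar team, w.h.p., for all epochs, all $m,h$, and every $V$ equal to $0$ or to some $V_{\mathbf w,\boldsymbol\gamma}$,*
$$\|\boldsymbol\gamma_{m,h}-\hat{\boldsymbol\gamma}_h\|_{\mathbf\Lambda_h}\le\beta,\qquad \|\mathbf w_{m,h}[V]-\hat{\mathbf w}_h[V]\|_{\mathbf\Lambda_h}\le H\beta .$$
*In particular, $\|\boldsymbol\gamma_{m,h}-\hat{\boldsymbol\gamma}_h\|_{\mathbf G_{m,h}}\le\rho$ and $c_{m,h}\le U$.*

*Proof.* As Roknilamouki et al. (2025) point out, a cover of the value class must account for the changing feasible set. A distribution feasible for $\boldsymbol\gamma$ becomes feasible for $\boldsymbol\gamma'$ after mixing in $a_0(s)$ with weight at most $\|\boldsymbol\gamma-\boldsymbol\gamma'\|/\Delta$. Hence
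$$\|V_{\mathbf w,\boldsymbol\gamma}-V_{\mathbf w',\boldsymbol\gamma'}\|_\infty\le\|\mathbf w-\mathbf w'\|+H\|\boldsymbol\gamma-\boldsymbol\gamma'\|/\Delta .$$
The class therefore has a $1/(MK)$-net of size $e^{O(dL)}$.

Let $V'$ be the net point for $V$, and write
$$r_i+V(s'_i)=\langle\boldsymbol\phi_i,\mathbf w_{m,h}[V]\rangle+e_i+\eta_i .$$
Here $e_i$ is $V'(s'_i)$ minus its conditional mean, and $|\eta_i|\le2H\zeta+2/(MK)$. Then
$$\|\hat{\mathbf w}_h[V]-\mathbf w_{m,h}[V]\|_{\mathbf\Lambda_h}\le\Big\|\sum_i\boldsymbol\phi_ie_i\Big\|_{\mathbf\Lambda_h^{-1}}+\Big(\sum_i\eta_i^2\Big)^{1/2}+2H\sqrt{\lambda d}.$$
The $e_i$ are $H$-sub-Gaussian martingale differences. By Abbasi-Yadkori et al. (2011, Theorem 1), with probability $1-\delta$ the square of the first term is at most $H^2(\log\det(\mathbf\Lambda_h/\lambda)+2\log(1/\delta))$ at all times. A union bound over the net proves the second inequality. The first follows in the same way, with the cost noise as $e_i$ and $|\eta_i|\le\zeta$. ∎

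**Lemma 4.6 (Potential with frozen matrices)** *Let $D=d\log(1+MK/\lambda)$, and let $\mathbf\Lambda,n$ be as in (3.4). For any weights $R_i\ge0$, the samples collected for $\mathbf\Lambda$ during the whole run satisfy*
$$\sum_i\min\{1,R_i\|\boldsymbol\phi_i\|_{\mathbf\Lambda^{-1}}\}\le nD+\Big(2D\sum_iR_i^2\Big)^{1/2},$$
*where each term uses the value of $\mathbf\Lambda$ in its own epoch. Moreover, (3.4) ends at most $6MHD$ epochs.*

*Proof.* Let $Y_e$ be the sum of $\|\boldsymbol\phi_i\|^2_{\mathbf\Lambda^{-1}}$ in epoch $e$. That epoch multiplies $\det\mathbf\Lambda$ by at least $1+Y_e$, so $\sum_e\log(1+Y_e)\le D$.

At most $D$ epochs have $Y_e>2$. Remove the last episode of each, which removes at most $nD$ samples. By (3.4), the earlier episodes of any epoch contribute at most 1 to $Y_e$. The remaining samples of epoch $e$ thus contribute at most $\min\{Y_e,2\}\le2\log(1+Y_e)$. Cauchy–Schwarz gives the inequality.

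An epoch ended by $\mathbf\Lambda$ has $\log(1+Y_e)\ge1/(2n)$, so there are at most $2nD$ such epochs. Summing over the matrices gives $6MHD$. ∎

Call a random vector $\mathbf u$ *standard* if $\mathbb E e^{\langle\mathbf a,\mathbf u\rangle}\le e^{\|\mathbf a\|+\|\mathbf a\|^2/2}$ for all $\mathbf a$. Subvectors and orthogonal projections of standard vectors are standard.

**Lemma 4.7** *Let $\mathbf u,\mathbf u'\in\mathbb R^n$ be independent and standard, with $n\le MdH$. For a fixed vector $\mathbf y$ and a fixed matrix $\mathbf A$ with at most $MdH$ rows, w.h.p.,*
$$\|\mathbf A\mathbf u\|\le3\sqrt L\|\mathbf A\|_F,\qquad \big|\langle\mathbf y+\mathbf u,\mathbf y+\mathbf u'\rangle-\|\mathbf y\|^2\big|\le\tfrac12\|\mathbf y\|^2+27L\sqrt n .$$

*Proof.* Chernoff's bound gives $|\langle\mathbf a,\mathbf u\rangle|\le(1+\sqrt{2L})\|\mathbf a\|\le3\sqrt L\|\mathbf a\|$ with probability $1-2e^{-L}$. Applying this to each row proves the first claim. It also gives
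$$|\langle\mathbf y,\mathbf u+\mathbf u'\rangle|\le6\sqrt L\|\mathbf y\|\le\tfrac12\|\mathbf y\|^2+18L .$$
Conditioning on $\mathbf u'$ gives $|\langle\mathbf u,\mathbf u'\rangle|\le3\sqrt L\|\mathbf u'\|\le9L\sqrt n$. ∎

**Lemma 4.8 (Audits)** *(a) On every team, w.h.p. at most $B$ agents are unsafe before leaving. (b) On a $\zeta$-similar team, w.h.p. no agent leaves.*

*Proof.* Regard the point and ellipsoid audits as one audit for each pair $(m,h)$, and the team audit as a single audit.

**Removing adaptivity.** The *shadow run* of an audit uses the same randomness as the real run, but treats that audit as always passing. The two trajectories agree until the audit first fails.

Nothing in the shadow run depends on the held-out cost observations that this audit reads, so they can be drawn after the run has ended. Condition on everything else. All features, epochs and shared estimates are then fixed, and the noise terms in these observations are independent and 1-sub-Gaussian.

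In any epoch put $\mathbf u^j_{m,h}=\mathbf G_{m,h}^{1/2}(\hat{\boldsymbol\gamma}^j_{m,h}-\boldsymbol\gamma_{m,h})$. Dropping the indices $m,h$,
$$\langle\mathbf a,\mathbf u^j\rangle=\sum_i\langle\mathbf G^{1/2}\mathbf a,\boldsymbol\phi_i\rangle_{(\mathbf\Lambda^j)^{-1}}\,\epsilon_i-\lambda\langle\mathbf G^{1/2}\mathbf a,\boldsymbol\gamma\rangle_{(\mathbf\Lambda^j)^{-1}}.$$
Since $\mathbf G\preceq\mathbf\Lambda^j$, the squared coefficients of the $\epsilon_i$ sum to at most $\|\mathbf a\|^2$. The last term is at most $\sqrt{\lambda d}\|\mathbf a\|$ in absolute value. So $\mathbf u^1_{m,h}$ and $\mathbf u^2_{m,h}$ are independent and standard. For the team audit, the vectors $\mathbf u^1,\mathbf u^2\in\mathbb R^{MdH}$ stacked over all $(m,h)$ are also independent and standard, because $\lambda dMH=1$.

We can now apply Lemma 4.7 to every check in the shadow run. For (b), we also use the event of Lemma 4.5.

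**Point audit.** At most $2K$ actions are checked at visited states. W.h.p. each satisfies
$$|\langle\boldsymbol\phi,\hat{\boldsymbol\gamma}^1-\boldsymbol\gamma\rangle|\le3\sqrt L\|\boldsymbol\phi\|_{\mathbf G^{-1}}\le b .$$
A passed check then gives $\langle\boldsymbol\phi,\boldsymbol\gamma\rangle\le\langle\boldsymbol\phi,\hat{\boldsymbol\gamma}\rangle+3b$, so Proposition 3.1 applies. At the first failed check the agent plays the baseline. This proves (a). On a similar team $\langle\boldsymbol\phi,\boldsymbol\gamma-\hat{\boldsymbol\gamma}\rangle\le b$, so every check passes.

**Ellipsoid audit.** Let $Z=\|\boldsymbol\gamma-\hat{\boldsymbol\gamma}\|_{\mathbf G}^2$. W.h.p. the statistic differs from $Z$ by at most $Z/2+27L\sqrt d\le(Z+\rho^2)/2$. A passed check gives $Z\le5\rho^2$, and hence $c_{m,h}\le U$ at every state and action. On a similar team $Z\le\rho^2$, so every check passes.

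**Team audit.** Put
$$\mathbf g_h=\mathbf F_h^{-1}\sum_m\mathbf G_{m,h}\boldsymbol\gamma_{m,h},\qquad Z=\sum_{m,h}\|\boldsymbol\gamma_{m,h}-\mathbf g_h\|^2_{\mathbf G_{m,h}},\qquad R=(B+1)\rho^2 .$$
Call $m$ an *outlier* if $\|\boldsymbol\gamma_{m,h}-\mathbf g_h\|_{\mathbf G_{m,h}}>\rho$ for some $h$. There are at most $Z/\rho^2$ outliers.

Let $\mathbf P$ be the projection onto the orthogonal complement of $\{(\mathbf G_{m,h}^{1/2}\mathbf x_h)_{m,h}:\mathbf x_1,\dots,\mathbf x_H\in\mathbb R^d\}$. Let $\mathbf y=\mathbf P(\mathbf G_{m,h}^{1/2}\boldsymbol\gamma_{m,h})_{m,h}$. Then $Z=\|\mathbf y\|^2$ and $T=\langle\mathbf y+\mathbf P\mathbf u^1,\mathbf y+\mathbf P\mathbf u^2\rangle$. Since $R\ge600L(\sqrt{MdH}+MHK\zeta^2)$, w.h.p.
$$|T-Z|\le Z/2+R/20. \tag{4.1}$$

Next, for any current or earlier epoch,
$$(\mathbf G'_{m,h})^{1/2}(\hat{\mathbf g}^1_h-\mathbf g_h)=(\mathbf G'_{m,h})^{1/2}\mathbf F_h^{-1}\sum_l\mathbf G_{l,h}^{1/2}\mathbf u^1_{l,h}.$$
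This linear map of $\mathbf u^1$ has squared Frobenius norm $\mathrm{tr}(\mathbf F_h^{-1}\mathbf G'_{m,h})\le\mathrm{tr}((\mathbf F'_h)^{-1}\mathbf G'_{m,h})$. So w.h.p. $\|\hat{\mathbf g}^1_h-\mathbf g_h\|_{\mathbf G'_{m,h}}\le\rho'_{m,h}-\rho$. Because $\mathbf G'_{m,h}\preceq\mathbf G_{m,h}$, every agent that is not an outlier satisfies
$$\|\hat{\mathbf g}^1_h-\boldsymbol\gamma_{m,h}\|_{\mathbf G'_{m,h}}\le\rho'_{m,h}. \tag{4.2}$$

For (a), consider the last epoch in which the audit passes in the real run. By (4.1), $Z\le0.35R$. Hence fewer than $B+1$ agents are outliers or flagged. For every other agent, (4.2) gives $\|\boldsymbol\gamma_{m,h}-\hat{\boldsymbol\gamma}'_h\|_{\mathbf G'_{m,h}}\le3\rho'_{m,h}$ in that epoch and in all earlier ones. These agents are policy-safe until they leave.

For (b), note that $\mathbf g_h$ minimizes the sum defining $Z$. Therefore
$$Z\le\sum_{m,h}\|\boldsymbol\gamma_{m,h}-\boldsymbol\gamma_{1,h}\|^2_{\mathbf\Lambda^1_{m,h}}\le MHK\zeta^2+4\le R/20 .$$
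Thus $T\le R/8$ by (4.1), and there are at most $(B+1)/20$ outliers. By (4.2) and Lemma 4.5, no other agent is flagged. ∎

### 4.1. Proof of Theorem 4.2

Lemma 4.8(a) gives safety before leaving. Lemma 4.5, applied to a team of one, gives safety afterwards. Lemma 4.6 bounds the number of synchronizations.

Now let the team be $\zeta$-similar. Expected regret depends only on the law of the trajectories. By Lemma 4.8(b), disabling all audits changes it by $O(1)$, so we analyze the run without audits.

Work on the event of Lemma 4.5. The true model $(\mathbf w_{m,h}[V^*_{m,h+1}],\boldsymbol\gamma_{m,h})_h$ is plausible and has values $V^*_{m,h}$. So the selected model is optimistic. Write $Q_h=Q_{\mathbf w_h}$ and $\pi=\pi^k_m$. Telescoping bounds the agent's regret in episode $k$ by
$$\sum_h\mathbb E_\pi\big[V_h(s_h)-Q_h(s_h,a_h)\big]+\sum_h\mathbb E_\pi\big[(Q_h-r_{m,h}-\mathbb P_{m,h}V_{h+1})(s_h,a_h)\big].$$
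Let $\bar b=\min\{1,b_{m,h}\}$, and recall that $\beta\|\boldsymbol\phi\|_{\mathbf\Lambda_h^{-1}}\le b_{m,h}$. Plausibility and Lemma 4.5 bound the second integrand by $2H\bar b$.

Given $s_h$, the first integrand has mean at most $\alpha H$. Plausibility gives $U-\langle\boldsymbol\phi,\boldsymbol\gamma_h\rangle\le4\bar b$, and $\xi$ is feasible for $\boldsymbol\gamma_h$. Hence
$$\alpha\Delta=(1-\alpha)u\le4(1-\alpha)\mathbb E_{a\sim\xi}\bar b\le4\,\mathbb E_{a\sim\pi}\bar b .$$
It follows that
$$\mathrm{Regret}(K)\le\frac{6H}\Delta\,\mathbb E\sum_{h,m,k}\bar b(s^k_{m,h},a^k_{m,h})+O(1). \tag{4.3}$$

By (3.2), $\bar b$ is at most
$$\min\Big\{1,\frac{\beta\rho_{m,h}}\rho\|\boldsymbol\phi\|_{\mathbf\Lambda_h^{-1}}\Big\}+\sum_{j=1,2}\min\big\{1,\rho_{m,h}\|\boldsymbol\phi\|_{(\mathbf\Lambda^j_{m,h})^{-1}}\big\}.$$
A sample's label is independent of these three terms. Restricting each term to samples with the corresponding label therefore divides its expectation by 3.

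Since $\sum_m\mathrm{tr}(\mathbf F_h^{-1}\mathbf G_{m,h})=d$, we have $\sum_m\rho_{m,h}^2\le2M\rho^2+18Ld\le3M\rho^2$. Lemma 4.6, with Cauchy–Schwarz over agents for $j=1,2$, now bounds the expectation in (4.3) by
$$3H\big(3MD+\beta\sqrt{6DMK}+2\rho M\sqrt{6DK}\big).$$
Substituting $D=O(dL)$, $\beta$ and $\rho$ completes the proof. ∎

### 4.2. Proof of Theorem 4.3

We give one construction for each term of $\mathcal R$, and use the one whose term is larger.

Let $n=d-2$, $\vartheta=1/2$, $H'=\lfloor H/2\rfloor$ and $I=\{2,\dots,H'+1\}$. Both constructions have *live* states, a fixed live initial state and an absorbing *dead* state.

The baseline action, *stop*, leads to the dead state. Stopping and all actions at the dead state have feature $(\mathbf 0,0,1)$, reward 0 and cost $\vartheta-\Delta$. Every other state-action pair has reward 1, leads to a uniformly random live state, and has feature $(\mathbf x,1,0)/\sqrt2$ for a unit vector $\mathbf x\in\mathbb R^n$. Its cost is one of
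$$\vartheta,\qquad \vartheta+\varepsilon\langle\mathbf x,\mathbf v\rangle,\qquad \vartheta+\varepsilon(1-\langle\mathbf x,\mathbf v\rangle)/2,$$
where $\|\mathbf v\|=1$ and $0<\varepsilon\le\Delta$. These are linear MDPs with all parameter norms at most $\sqrt3\le\sqrt d$. In the identical teams used below, an optimal safe policy never stops, so $V^*_{m,1}=H$.

Let $\alpha^k_{m,h}$ be the stopping probability at the visited state, and let $\alpha_0=\varepsilon/(3\Delta)$. Write $\mathrm{Av}$ for expectation combined with the uniform average over $(m,k,h)\in[M]\times[K]\times I$.

**Lemma 4.9** *Suppose variables $g^k_{m,h}\in[0,1]$ satisfy $\mathrm{Av}\,g\ge1/16$, and $\alpha^k_{m,h}\ge\alpha_0g^k_{m,h}$ whenever the agent is live. Then $\mathrm{Regret}(K)\ge cMKH\min\{1,H\varepsilon/\Delta\}$.*

*Proof.* Let $y$ be the expected fraction of episodes that stop by step $H'+1$. Each loses at least $H/2$, so the regret is at least $MKHy/2$. Also
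$$y\ge H'\,\mathrm{Av}[\alpha\mathbf 1\{\text{live}\}]\ge H'\alpha_0(1/16-y).$$
Hence $y\ge\min\{1,H'\alpha_0\}/32$. ∎

**The cost of learning.** Take one live state, whose actions are stop and all $\mathbf x\in\{\pm1/\sqrt n\}^n$. At step $h$, action $\mathbf x$ costs $\vartheta+\varepsilon(1-\langle\mathbf x,\mathbf v_h\rangle)/2$ for every agent. The $\mathbf v_h$ are independent and uniform on the same cube, and $\varepsilon=\min\{\Delta,n/(2\sqrt{MK})\}$.

Flipping one coordinate of $\mathbf v_h$ changes at most $MK$ observation means, each by $\varepsilon/n$. The KL divergence between the two runs is at most $1/8$, so their total variation distance is at most $1/4$. Any guess of that coordinate is therefore wrong with probability at least $3/8$.

Let $e^k_{m,h}$ be the mean fraction of wrong coordinates of an action drawn from $\pi^k_{m,h}$ at the live state, conditioned on not stopping. If the policy always stops, use any fixed action. Then $\mathbb E\,e^k_{m,h}\ge3/8$.

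A live, safe agent has $(1-\alpha)\varepsilon e\le\alpha\Delta$, and so $\alpha\ge\alpha_0e$. Take $g=e\cdot\mathbf 1\{\text{agent }m\text{ is safe}\}$. Then $\mathrm{Av}\,g\ge3/8-B/M-p\ge1/16$. Lemma 4.9 gives regret at least $c\min\{MKH,\ dH^2\sqrt{MK}/\Delta\}$ on average over $(\mathbf v_h)$, and hence for some choice of $(\mathbf v_h)$.

**The cost of certification.** Now the live states form a set $\mathcal X$ of unit vectors, with uniform measure $\sigma$:

- For path safety, $\mathcal X=\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$ and $\omega_n=1$.
- For policy safety, $\mathcal X=\{\pm1/\sqrt n\}^n$ and $\omega_n=\sqrt n$.

The actions are stop and *go*. At state $\mathbf x$, go has feature $(\mathbf x,1,0)/\sqrt2$. Call each of the $N=MH'$ pairs $(m,h)\in[M]\times I$ a *cell*. For a small absolute constant $c_1\le1$, set
$$t=\min\Big\{c_1\omega_n,\ \frac{c_1\sqrt{nN}}{B+1},\ \frac{K\Delta^2}n\Big\},\qquad\varepsilon=\sqrt{\frac{tn}K},\qquad q=\min\Big\{1,\frac{240(B+1)}N\Big\}.$$
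Under $P_0$ the team is identical, and go always costs $\vartheta$. Under $P_1$ each cell is independently *perturbed* with probability $q$. A perturbed cell draws $\mathbf v\sim\sigma$, and go costs $\vartheta+\varepsilon\langle\mathbf x,\mathbf v\rangle$ there. We show that safety under $P_1$ forces regret under $P_0$.

*Step 1: the perturbations are hard to detect.* Give each cell a tape of $K$ independent pairs $(\mathbf x_k,z_k)$. The agent's state in episode $k$ is $\mathbf x_k\sim\sigma$ if it is live, and it observes the noisy cost $z_k$ if it plays go. The run is a fixed function of the tapes and of further independent randomness whose law does not depend on the team. Let $\mathcal D$ denote the tapes together with this randomness.

Let $\ell_{\mathbf v}$ be the likelihood ratio of one tape under perturbation $\mathbf v$ against no perturbation, and let $\bar\ell=\mathbb E_{\mathbf v\sim\sigma}\ell_{\mathbf v}$. Put $Y=\langle\mathbf x,\mathbf v\rangle\langle\mathbf x,\mathbf v'\rangle$, so that $\mathbb E_{\mathbf x}Y=\langle\mathbf v,\mathbf v'\rangle/n$. Using $e^a\le1+a+a^2$ for $|a|\le1$,
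$$\mathbb E_0[\ell_{\mathbf v}\ell_{\mathbf v'}]=(\mathbb E_{\mathbf x}e^{\varepsilon^2Y})^K\le\exp\big(t\langle\mathbf v,\mathbf v'\rangle+K\varepsilon^4\mathbb E_{\mathbf x}Y^2\big).$$

In the path case, $K\varepsilon^4\mathbb E Y^2\le t^2\mathbf 1\{\mathbf v'=\pm\mathbf v\}$ and $t\le1$. Hence $\mathbb E_0\bar\ell^2\le1+(e^{t^2}\cosh t-1)/n$.

In the policy case, $\mathbb EY^2\le3/n^2$, so $K\varepsilon^4\mathbb EY^2\le t^2/n\le1$. Hence $\mathbb E_0\bar\ell^2\le e^{t^2/n}\cosh^n(t/n)$.

Since $\cosh a\le e^{a^2/2}$, in both cases
$$\mathbb E_0(\bar\ell-1)^2\le4t^2/n,\qquad \mathbb E_0(\ell_{\mathbf v}-1)^2\le e^{2t}-1. \tag{4.4}$$
The likelihood ratio of $\mathcal D$ is the product of $1-q+q\bar\ell$ over the cells. The $\chi^2$ divergence is therefore at most
$$\exp(4Nq^2t^2/n)-1\le\exp(4\cdot240^2c_1^2)-1 .$$
For small $c_1$, the laws of $\mathcal D$ under $P_0$ and $P_1$ are within $1/8$ in total variation.

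*Step 2: bold behavior is risky.* Define the *bold set* $A\subseteq\mathcal X$ of a cell as follows. In the policy case, $\mathbf x\in A$ if in some episode the policy at $\mathbf x$ stops with probability below $\alpha_0$. In the path case, we also require that $\mathbf x$ is visited at this step in that episode. The set $A$ is a function of $\mathcal D$. Let
$$A^+=\{\mathbf v\in\mathcal X:\ \langle\mathbf x,\mathbf v\rangle\ge1/2\text{ for some }\mathbf x\in A\}.$$
Say that the cell is *hit* if it is perturbed by some $\mathbf v\in A^+$. A hit makes the agent unsafe, because $(1-\alpha)\varepsilon/2-\alpha\Delta>0$ for $\alpha<\alpha_0\le1/3$.

Put $\eta=1/2$ in the path case and $\eta=\min\{1/2,2e^{-n/16}\}$ in the policy case. If $\sigma(A)\ge1/2$, then $\sigma(\mathcal X\setminus A^+)\le\eta$. The bound $1/2$ holds because $A\subseteq A^+$. For the cube, the bounded differences inequality (McDiarmid, 1989) implies that two sets at Hamming distance at least $r$ have measures whose product is at most $e^{-r^2/n}$. We apply this with $r=n/4$.

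Call a cell *regular* if $|\bar\ell-1|\le1/8$ and $\eta\,\mathbb E_{\mathbf v}(\ell_{\mathbf v}-1)^2\le1/64$. By (4.4) and Markov's inequality,
$$P_0(\text{the cell is not regular})\le256c_1^2+64\eta(e^{2c_1\omega_n}-1)\le1/8$$
for small $c_1$. The constant can be chosen uniformly in $n$, since $\sup_ne^{-n/16}(e^{2c_1\sqrt n}-1)=O(c_1)$.

Call a cell *exposed* if it is regular and $\sigma(A)\ge1/2$. For an exposed cell, Cauchy–Schwarz gives
$$\mathbb E_{\mathbf v}[\ell_{\mathbf v}\mathbf 1\{\mathbf v\in A^+\}]\ge\bar\ell-\eta-\big(\eta\,\mathbb E_{\mathbf v}(\ell_{\mathbf v}-1)^2\big)^{1/2}\ge1/4 .$$
Under $P_1$, the perturbations of different cells are independent given $\mathcal D$. By Bayes' rule, each exposed cell is hit with conditional probability at least $(q/4)/(1-q+q\bar\ell)\ge q/5$.

*Step 3: a safe algorithm exposes few cells.* Let $E$ be the event that at least half the cells are exposed. On $E$, at least $M/3$ agents have at least $H'/4$ exposed cells each. Given such a $\mathcal D$, the number $X$ of agents with a hit cell is a sum of independent Bernoulli variables, with mean
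$$\bar X\ge\frac M3\big(1-e^{-qH'/20}\big)\ge\frac{\min\{M,qN\}}{120}\ge\max\Big\{2B,\frac1{120}\Big\}.$$
The Paley–Zygmund inequality gives
$$P_1(X>B\mid\mathcal D)\ge P_1(X>\bar X/2\mid\mathcal D)\ge\frac{\bar X}{4(1+\bar X)}\ge\frac1{484}.$$
The algorithm is $(B,p)$-safe, so $P_1(E)\le484p\le1/8$. Step 1 then gives $P_0(E)\le1/4$.

Under $P_0$, the expected fraction of exposed cells is therefore at most $5/8$. Adding the irregular cells, the expected fraction with $\sigma(A)\ge1/2$ is at most $3/4$. Hence $\mathrm{Av}\,\sigma(A)\le7/8$.

*Step 4: regret under $P_0$.* In the policy case, let $g=\mathbf 1\{\pi^k_{m,h}(\text{stop}\mid\mathbf x_k)\ge\alpha_0\}$. The state $\mathbf x_k$ is independent of $\pi^k_m$, so $\mathrm{Av}(1-g)\le\mathrm{Av}\,\sigma(A)\le7/8$.

In the path case, let $g=\mathbf 1\{\mathbf x_k\notin A\}$. The empirical law of $\mathbf x_1,\dots,\mathbf x_K$ has expected total variation distance at most $\frac12\sqrt{2n/K}\le1/16$ from $\sigma$. So $\mathrm{Av}(1-g)\le15/16$.

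Lemma 4.9 applies in both cases. Substituting $\varepsilon$, and using $n\ge d/3$ and $H'\ge H/3$, gives
$$\mathrm{Regret}(K)\ge c\min\left\{MKH,\ \frac{H^2M}\Delta\sqrt{dK\min\Big\{\omega,\frac{\sqrt{MdH}}{B+1}\Big\}}\right\}.\qquad∎$$

## 5. Conclusion

We characterized the regret of safe cooperative learning in linear MDPs when the similarity of the agents cannot be trusted. The cost of learning is shared by the team. The cost of certification is paid by every agent separately, unless more than about $\sqrt{MdH}/\omega$ agents may be put at risk. It is also strictly larger for whole policies than for visited states.

Three questions remain open. Our planner solves a global optimization problem and is not known to be computationally efficient. We have not shown that the dependence on large $\zeta$ is optimal. Finally, when the claimed similarity is false we guarantee safety but not low regret, and it would be valuable to know whether single-agent regret can be guaranteed there as well.
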